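# Conditional Weibull-type estimation under additive errors of unknown distribution

Claude

*Autonomous unpublished manuscript*

**Abstract** A nonnegative response with a conditional Weibull-type tail is observed, together with a random covariate, only after a conditionally independent error has been added to it. The error has finitely many components of unknown law, whose location, scale and intensity are unknown functions of the covariate. It may affect every observation and have a much heavier tail than the response. We prove that the tail coefficient and, up to asymptotic equivalence, the extreme conditional quantiles are identified almost everywhere, among the models in which the coefficient evaluated at the covariate has no atom. Under uniform second-order and regularity conditions, a minimum distance estimator of a nowhere flat coefficient is uniformly consistent. For coefficients that stay below one, continuity and a minimal oscillation can replace non-flatness, and we obtain rates. With a second-order exponent $r\in(0,1)$, the minimax risk in supremum norm is then $(\ln n)^{-r+o(1)}$ for homoscedastic errors, as for clean data, and $(\ln n)^{-r/3+o(1)}$ for location-scale errors.

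**Keywords** Weibull-type distribution · Tail coefficient · Gross errors · Blind deconvolution · Minimax rate

## 1 Introduction

Gross errors are especially harmful in extreme value analysis. If a fixed fraction of light-tailed observations is hit by heavy-tailed errors, then nearly all exceedances of a high threshold are caused by the errors. Downweighting a minority of the exceedances can no longer help, and it is not clear that the data determine the tail of interest at all.

We study this question for conditional Weibull-type distributions,
$$\bar F(y;x)=\exp\{-y^{1/\theta(x)}\ell_F(y;x)\},\qquad y>0,$$
where $\theta(x)>0$ and $\ell_F(\cdot;x)$ is slowly varying. Goegebeur et al. (2015) proposed a local density power divergence estimator of $\theta(x)$. They proved pointwise consistency and asymptotic normality for clean data, examined contamination by simulation, and raised the question of uniform consistency. Other local estimators for clean data are due to de Wet et al. (2016) and Gardes and Girard (2016). Gong and Ling (2018) studied robust estimators without covariates. Work on extremes with measurement error typically requires errors that are negligible in the tail (Kim and Kokoszka 2020) or have a parametric law (Leng et al. 2019).

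Outside extreme value theory, an unknown error law can be removed by using replicates (Kotlarski 1967), symmetry (Delaigle and Hall 2016), or a linear quantile regression model with independent errors (Hausman et al. 2021; Su 2026). The closest result is that of Gassiat et al. (2022). They identify, up to translation, the law of a signal with two suitably dependent components. Their noise is independent of the signal, and the Laplace transform of the signal has order less than two, which here means $\theta<1/2$. We allow every $\theta>0$ and errors whose law depends on the covariate. The conditional law of the response is then not identified, but we show that its tail is.

The reason is that a varying coefficient $\theta(x)$ produces infinitely many tail shapes, whereas shifting, rescaling and compounding finitely many error components can account for only finitely many. Theorem 1 turns this into an identification result, among models where $\theta(X)$ has no atom. Under uniform second-order and regularity conditions, Theorem 2 gives uniform consistency for nowhere flat coefficients. Under the same conditions, Theorems 3 and 4 treat continuous, non-constant coefficients below one. They determine the minimax exponent for homoscedastic and for location-scale errors, and bound it for any number of components. To our knowledge, these results are new.

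Several tools have precedents. Cancelling an unknown common factor between two channels is the basis of blind channel identification (Xu et al. 1995). Eliminating unknown functions from an equation between log-characteristic functions is classical (Kagan et al. 1973). Extrapolating a characteristic function from a neighborhood of the origin was used by Meister (2007) and Gassiat et al. (2022).

Section 2 presents the model, the estimator and their properties. Section 3 gives the lower bounds, and Sect. 4 discusses what remains open. All proofs are in the Appendix.

## 2 Construction and asymptotic properties

Let $I=[0,1]^p$ carry the maximum norm. Let $(X,Y,Z)\in I\times\mathbb R_+\times\mathbb R$, with $Y$ and $Z$ independent given $X$. We observe $n$ independent copies $(X_i,W_i)$ of $(X,W)$, where $W:=Y+Z$. A *model* specifies the conditional laws of $Y$ and $Z$ for every $x\in I$. In terms of the conditional quantile function $Q$ of $Y$, the Weibull-type assumption reads
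$$q(t;x):=Q(1-e^{-t};x)=t^{\theta(x)}\ell(t;x),\tag{1}$$
with $\ell(\cdot;x)$ slowly varying. Let $\psi(\omega;x)$ and $g(\omega;x)$ be the conditional characteristic functions of $Z$ and $W$.

**Assumption $(\mathcal E_k)$** There are continuous functions $u_1,\dots,u_k:[0,\infty)\to\mathbb C$ vanishing at $0$, and real functions $m$, $w_j$ and $\sigma_j>0$ on $I$, such that for each $x$ and all small $\omega\ge0$,
$$\psi(\omega;x)=\exp\Big\{\mathrm i\,m(x)\omega+\sum_{j=1}^k w_j(x)\,u_j(\sigma_j(x)\omega)\Big\}.\tag{2}$$

All these functions are unknown. We distinguish three cases. In the first two, $k=1$, $w_1\equiv1$, and $Z_0$ is independent of $(X,Y)$ with an arbitrary law.

- (a) *Homoscedastic errors:* $Z=m(X)+Z_0$.
- (b) *Location-scale errors:* $Z=m(X)+\sigma(X)Z_0$.
- (c) *General errors:* any $Z$ satisfying $(\mathcal E_k)$.

A fixed fraction of additive outliers corresponds to $m\equiv0$ and an atom of $Z_0$ at zero. Case (c) includes sums of $k$ independent errors of type (b). It also includes compound Poisson gross errors whose rate and size both depend on $x$.

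We shall compare two models, marking the second by a tilde. They can be given the same $k$ by adding zero weights. Put
$$M(s;x):=\mathbb E(e^{sY}\mid X=x),\qquad \Lambda:=\ln M,\qquad \bar\theta:=\max(\theta,\tilde\theta),$$
$$R_x(s):=\tilde\Lambda(s;x)-\Lambda(s;x)+(\tilde m(x)-m(x))s.$$
The function $R_x$ is always defined and smooth for small imaginary $s$. Where $\theta<1$ we write $\beta:=1/(1-\theta)$, and we call $\beta(x)$ and $\tilde\beta(x)$ the *exponents* at $x$.

A real exponential polynomial $P(z)=\sum_l c_le^{a_lz}$ acts on functions by $(P\varphi)(s):=\sum_l c_l\varphi(e^{a_l}s)$. It multiplies $s^z$ by $P(z)$, and products act by composition. These polynomials form an integral domain, and ranks and spans will refer to its field of fractions. Set $u_{k+j}:=\tilde u_j$ and
$$V_x(z):=\big(w_1\sigma_1^z,\dots,w_k\sigma_k^z,-\tilde w_1\tilde\sigma_1^z,\dots,-\tilde w_k\tilde\sigma_k^z\big),$$
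with all functions evaluated at $x$. By (2), for small $\omega\ge0$,
$$R_x(\mathrm i\omega)=\sum_{j=1}^{2k}(V_{x,j}u_j)(\omega)+\Delta_x(\omega),\qquad \Delta_x:=\ln\tilde g(\cdot;x)-\ln g(\cdot;x).\tag{3}$$
Any linear relation between the vectors $V_x$ therefore eliminates the errors. The first lemma shows what $R_x$ says about the two tails.

**Lemma 1** *Let both models satisfy (1), and fix $x$.*

*(i) If $\bar\theta(x)<1$, then $\Lambda(\cdot;x)$ is regularly varying with index $\beta(x)$. If moreover $\tilde\Lambda(s;x)/\Lambda(s;x)\to1$ as $s\to\infty$, then $\tilde q(t;x)/q(t;x)\to1$ as $t\to\infty$.*

*(ii) If $\bar\theta(x)>1$, let $\rho_j(x)$ be the coefficient of $s^j$ in the formal Taylor series of $R_x$. For every $\zeta>\bar\theta(x)-1$ there is a $C$ such that $|\rho_j(x)|\le C^jj!^{\zeta}$ for all $j$. If such a bound holds for some $\zeta<\bar\theta(x)-1$, then $\tilde q(t;x)/q(t;x)\to1$.*

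**Theorem 1** *Let two models satisfy (1) and $(\mathcal E_k)$ for some finite $k$, and give the same law to $(X,W)$. If neither $\theta(X)$ nor $\tilde\theta(X)$ has an atom, then for $\mathbb P_X$-almost every $x$,*
$$\tilde\theta(x)=\theta(x)\qquad\text{and}\qquad\lim_{\alpha\downarrow0}\frac{\tilde Q(1-\alpha;x)}{Q(1-\alpha;x)}=1.$$

The theorem requires no second-order condition, no continuity in $x$, and no moment, symmetry or density of the errors. Central quantiles are not identified, because a bounded nonnegative independent summand can be moved from $Z$ to $Y$.

The condition on atoms cannot be dropped. Let $E,E'$ be independent standard exponential variables, independent of $X$, and take $Y=E^{\theta(X)}$ and $Z=E'^{\theta_0}$. The pair $(Y+Z,0)$ is a second model for the same data, with coefficient $\max(\theta,\theta_0)$.

For estimation we need uniform conditions. Fix $r\in(0,1)$ and $B>2$, and let $H(y;x):=-\ln\bar F(y;x)$.

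**Assumption $(\mathcal W)$** There are functions $\theta,\xi:I\to[1/B,B]$ such that, with $H_0(y;x):=(y/\xi(x))^{1/\theta(x)}$,
$$|H(y;x)-H_0(y;x)|\le B\,(1+H_0(y;x))^{1-r},\qquad y\ge0,\ x\in I.$$

This gives $q(t;x)=\xi(x)t^{\theta(x)}(1+O(t^{-r}))$ uniformly in $x$. Thus $-r$ plays the role of the usual second-order parameter.

**Assumption $(\mathcal S)$** The covariate has a density bounded below by $1/B$ on $I$. Also $|m|\le B$ and $1/B\le\sigma_j\le B$. For $0\le\omega\le1/B$ and $x,x'\in I$, formula (2) holds and
$$|\psi(\omega;x)-1|\le\tfrac12,\qquad |g(\omega;x)-g(\omega;x')|\le B\|x-x'\|^{1/B}.$$

In case (b), the last two bounds hold for large $B$ if $m$, $\sigma$ and the conditional law of $Y$ (in Wasserstein distance) are Hölder continuous and $Z_0$ has a moment of some positive order. In case (a) no moment is needed.

The coefficient must vary in one of two ways.

**Assumption $(\mathcal V_1)$** We have $|\theta(x)-\theta(x')|\le B\|x-x'\|^{1/B}$, and the oscillation of $\theta$ on every ball of $I$ with radius $u\le1$ is at least $u^B/B$.

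**Assumption $(\mathcal V_2)$** The function $\theta$ is continuous, $\theta\le1-1/B$, and $\max\theta-\min\theta\ge1/B$.

The coefficient in the simulations of Goegebeur et al. (2015) satisfies $(\mathcal V_2)$ for large $B$. For coefficients above one, oscillation alone is not enough. Indeed, in the example after Theorem 1, let $\theta\ge1$ be Lipschitz with $\min\theta<\theta_0<\max\theta$, and put $h=\min(y^{1/\theta(x)},y^{1/\theta_0})$. Concavity gives $e^{-h}\le\mathbb P(Y+Z>y\mid X=x)\le(1+h)e^{-h}$. Both models thus satisfy $(\mathcal W)$ for large $B$, with different non-constant coefficients.

We now define the estimator. Split $I$ into cubes of side $h_n=1/\lceil n^{1/(4p)}\rceil$. Let $\widehat g_n(\omega;x)$ be the average of $e^{\mathrm i\omega W_i}$ over the $X_i$ in the cube containing $x$, or zero if there are none. Put
$$\|g\|_*:=\sup_{x\in I}\|g(\cdot;x)\|_{L^2(0,1/B)}.$$
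Let $\mathcal M$ be a nonempty class of models satisfying $(\mathcal E_k)$, $(\mathcal W)$ and $(\mathcal S)$. Their functions $g$ lie in a separable space, so we can fix a sequence of models in $\mathcal M$ whose functions $g_1,g_2,\dots$ are dense among them. Select the first index $l$ such that
$$\|\widehat g_n-g_l\|_*\le\inf_j\|\widehat g_n-g_j\|_*+1/n,$$
and let $(\widehat\theta_n,\widehat\xi_n)$ be the parameters of the selected model.

From now on, $c$ and $C$ denote positive constants that depend only on $B,r,k,p$.

**Lemma 2** *Assume $(\mathcal W)$ and $\theta(x)\le1-1/B$. Put $\gamma:=(1-\theta)\theta^{\beta-1}\xi^\beta$. For all $s\ge0$,*
$$|\Lambda(s;x)-\gamma(x)s^{\beta(x)}|\le C(1+s^{\beta(x)})^{1-r}.$$

The next three lemmas concern two models of the same case, (a), (b) or (c), that satisfy $(\mathcal W)$ and $(\mathcal S)$. We use the following integers.

| Case | $K$ | $\nu$ | $\kappa:=2K+\nu$ |
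|---|---|---|---|
| (a) | $0$ | $1$ | $1$ |
| (b) | $1$ | $1$ | $3$ |
| (c) | $2k$ | $(2k)!$ | $4k+(2k)!$ |

Let $\mathcal P$ be the set of exponential polynomials with at most $N:=(2k)!$ terms and with $|a_l|\le a_*:=2k\ln B$. Put $\|P\|:=\max_{0\le j<N}|P^{(j)}(0)|$. By the Vandermonde determinant, this is positive for nonzero $P\in\mathcal P$. Numbers are called $d$-separated if their mutual distances are at least $d$.

**Lemma 3** *Let $\mathcal C\subset I$ be finite and $x_0\in I$. There are a set $\mathcal B\subset\mathcal C$ of at most $K$ points and $P\in\mathcal P$ with $\|P\|=1$ such that, for all $x\in\mathcal C$,*
$$PV_x=\sum_{v\in\mathcal B\cup\{x_0\}}P_{x,v}V_v,\qquad P_{x,v}\in\mathcal P,\quad\|P_{x,v}\|\le C.$$
*In case (c) the point $x_0$ can be omitted. Moreover, there is a constant $c_0\in(0,1)$ such that $\max_{i\le\nu}|P(z_i)|\ge c\,d^{\nu-1}$ whenever $z_1,\dots,z_\nu\in[1,B]$ are $d$-separated and have diameter at most $c_0$.*

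Suppose now that $\|g-\tilde g\|_*\le\delta$, where $\delta>0$ is smaller than a suitable constant, and let
$$T:=\frac{\ln(1/\delta)}{\ln\ln(1/\delta)}.$$

**Lemma 4** *Let $x_i$ be at most $2k+2$ points at which $\bar\theta<1$ and all exponents are at most $\beta^*\le B$. Let $P_i\in\mathcal P$ satisfy $\|P_i\|\le1$ and $\sum_iP_iV_{x_i}=0$. Then, for a constant $c_1\in(0,1)$,*
$$\Big|\sum_i(P_iR_{x_i})(s)\Big|\le1\qquad\text{for }0\le s\le S:=(c_1T)^{1/\beta^*}.$$

**Lemma 5** *Let $\mathcal C$ consist of $\kappa+2$ points, let $x_0\in I$, and assume $\bar\theta\le1-1/B$ on $\mathcal C\cup\{x_0\}$. Let $b$ be one of the functions $\beta,\tilde\beta$, and let $d,d_0\in(0,1]$. Suppose that*

- *the values $b(x)$, $x\in\mathcal C$, are $2d$-separated and have diameter at most $c_0$;*
- *$|\beta-\tilde\beta|\ge d$ on $\mathcal C$;*
- *all but at most two of the values $b(x)$ are at distance at least $d_0$ from both exponents at $x_0$.*

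*Let $b_*:=\min_{\mathcal C}b$, and let $\beta^*$ be the largest exponent on $\mathcal C\cup\{x_0\}$. Then*
$$d^{\kappa}d_0^2\le C\,T^{1-r-b_*/\beta^*}.$$

The third condition follows from the first when $d_0=d$. We can now state the properties of the estimator.

**Theorem 2** *Let $\mathcal M$ be the class defined by $(\mathcal E_k)$, $(\mathcal W)$, $(\mathcal S)$ and $(\mathcal V_1)$. Then*
$$\sup_{\mathcal M}\ \mathbb E\sup_{x\in I}|\widehat\theta_n(x)-\theta(x)|\longrightarrow0.$$

**Theorem 3** *Let $\mathcal M$ be the class of models of case (a), (b) or (c) that satisfy $(\mathcal W)$, $(\mathcal S)$ and $(\mathcal V_2)$, and let $\kappa$ be the corresponding integer. For large $n$,*
$$\sup_{\mathcal M}\ \mathbb E\sup_{x\in I}|\widehat\theta_n(x)-\theta(x)|\le C\,\varepsilon_n,\qquad \varepsilon_n:=\left(\frac{(\ln\ln n)^{2+r}}{(\ln n)^r}\right)^{1/\kappa}.$$

For homoscedastic errors, the same fit estimates quantiles far outside the range of the data.

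**Corollary 1** *In case (a) of Theorem 3, let $\alpha_n\to0$ with $\varepsilon_n\ln\ln(1/\alpha_n)\to0$. Then, uniformly over $\mathcal M$,*
$$\sup_{x\in I}\left|\frac{\widehat\xi_n(x)\,(\ln(1/\alpha_n))^{\widehat\theta_n(x)}}{Q(1-\alpha_n;x)}-1\right|\overset{\mathbb P}{\longrightarrow}0.$$

## 3 Optimality results

The rate in Theorem 3 is slower when the errors are heteroscedastic. No estimator can avoid such a loss.

**Theorem 4** *Let $k\ge0$ and $r\in(0,1)$, and let $B$ be large enough, depending on $k$ and $r$. Let $\mathcal M_k$ be the class of models satisfying $(\mathcal W)$, $(\mathcal S)$ and $(\mathcal V_2)$ in which $Z=\sum_{j=1}^k\sigma_j(X)Z_j$, where $Z_1,\dots,Z_k$ and $(X,Y)$ are independent. For $k=0$ this means $Z=0$. Then, for large $n$,*
$$\inf_{\widehat\theta}\ \sup_{\mathcal M_k}\ \mathbb E|\widehat\theta-\theta(0)|\ge\frac{c}{(\ln n)^{r/(2k+1)}\,\ln\ln n},$$
*where the infimum is over all estimators.*

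The classes $\mathcal M_0$ and $\mathcal M_1$ fall under cases (a) and (b), respectively. Combining Theorems 3 and 4 gives the following.

**Corollary 2** *Under $(\mathcal W)$, $(\mathcal S)$ and $(\mathcal V_2)$ with $B$ large enough, the minimax risk for $\theta$ in supremum norm is*

- *$(\ln n)^{-r+o(1)}$ without errors;*
- *$(\ln n)^{-r+o(1)}$ with homoscedastic errors of unknown law;*
- *$(\ln n)^{-r/3+o(1)}$ with location-scale errors of unknown law.*

The factor three has a simple origin. The difference $s^{2+\eta}-s^{2-\eta}$ between two leading terms of $\Lambda$ is odd in $\eta$. Rescaling one error component absorbs the term of order $\eta$, so the first visible term has order $\eta^3$. Each further component absorbs one more odd power.

## 4 Conclusion and future work

Within the error model $(\mathcal E_k)$, a covariate that changes the tail coefficient separates the tail of the response from the errors, even when the errors dominate the observed extremes. No replicate, validation sample or bound on the fraction of corrupted observations is used.

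The results have limitations. They concern additive errors. If instead a fixed fraction of the responses can be replaced arbitrarily, the whole tail can be attributed to the contamination, and $\theta$ is not identified. Our estimator uses the constants $B$, $r$ and $k$, and we have not studied its computation or its finite sample behavior. For $k\ge2$ the exponents in Theorems 3 and 4 do not match. Rates for coefficients above one and the exact powers of $\ln\ln n$ also remain to be found.

## Appendix

### Proof of Lemma 1

We omit $x$. Constants in this proof and the next may depend on the models.

(i) Let $v(t):=t/q(t)$, which is regularly varying with index $1-\theta$, and let $v^\leftarrow$ be an asymptotic inverse. Kasahara's Tauberian theorem (Bingham et al. 1987, Theorem 4.12.7) states that (1) with $\theta<1$ implies
$$\Lambda(s)\sim(1-\theta)\theta^{\theta/(1-\theta)}v^\leftarrow(s).$$
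So $\Lambda$ has index $\beta$. If $\tilde\Lambda\sim\Lambda$, then $\tilde\theta=\theta$ and $\tilde v^\leftarrow\sim v^\leftarrow$. Inverting gives $\tilde q\sim q$.

(ii) The $j$th moment of $Y$ is
$$\mu_j=j\,q(j)^j\int_0^\infty\Big(\frac{q(ju)}{q(j)}e^{-u}\Big)^jdu.$$
The ratio $q(ju)/q(j)$ tends to $u^\theta$ locally uniformly on $[0,\infty)$. By Potter's bound it is at most $2u^{\theta+1}$ for $u\ge1$ and large $j$. The $j$th root of the integral therefore tends to $\max_uu^\theta e^{-u}$, and
$$A_j:=(\mu_j/j!)^{1/j}\sim e(\theta/e)^\theta q(j)/j.\tag{4}$$

For $\zeta\ge0$, say that a formal series has order $\zeta$ if its $j$th coefficient is bounded by $C^jj!^\zeta$. Since $j_1!\cdots j_l!\le(j_1+\dots+j_l)!$, this property is preserved when a series without constant term is substituted into a convergent power series. By (4), $M$ and $\tilde M$ have every order $\zeta>\bar\theta-1$. Hence so do their logarithms and $R$.

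Suppose that $R$ has order $\zeta<\bar\theta-1$, where we may take $\zeta\ge0$. Then $M/\tilde M$ and $\tilde M/M$ have order $\zeta$. Comparing coefficients in $M=\tilde M\cdot(M/\tilde M)$ gives
$$A_j\le(j+1)^{1/j}\max(\tilde A_1,\dots,\tilde A_j,Cj^\zeta),$$
and the same holds with the models exchanged. In view of (4), these inequalities force $\theta=\tilde\theta$. Both sequences are then regularly varying with index greater than $\zeta$, so each is equivalent to its running maximum. The inequalities now give $A_j\sim\tilde A_j$, and (4) gives $q\sim\tilde q$. □

### Proof of Theorem 1

After discarding a null set of points, we have $\Delta_x=0$ in (3). Let $\mathcal D$ be the set of remaining points at which $\tilde q/q$ does not tend to one. It is enough to show that $\bar\theta$ takes finitely many values on $\mathcal D$, since the absence of atoms then makes $\mathcal D$ negligible.

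Suppose not. Then $\bar\theta$ takes infinitely many values on $\mathcal D$ on one side of $1$. Choose $(2k+1)(N+1)$ points of $\mathcal D$, where $N=(2k)!$, with strictly increasing values of $\bar\theta$ on that side. As their vectors $V_x$ are added in this order, the rank increases at most $2k$ times. Hence there is a run of $N$ consecutive points at which it does not increase.

Choose a basis $(V_v)_{v\in\mathcal B}$ among the vectors preceding the run. Let $P$ be a nonzero maximal minor of this basis, or $P=1$ if $\mathcal B$ is empty. For every $x$ in the run, Cramer's rule gives exponential polynomials $P_{x,v}$ with $PV_x=\sum_vP_{x,v}V_v$. By (3), on a short segment of the imaginary axis starting at $0$,
$$PR_x=\sum_{v\in\mathcal B}P_{x,v}R_v,\qquad\text{where }\bar\theta(v)<\bar\theta(x)\text{ for all }v\in\mathcal B.\tag{5}$$

*First case: the values exceed one.* Taylor coefficients in (5) give $P(j)\rho_j(x)=\sum_vP_{x,v}(j)\rho_j(v)$. For large $j$ we have $|P(j)|\ge C^{-j}$ and $|P_{x,v}(j)|\le C^j$. By the first part of Lemma 1(ii), $R_x$ has some order $\zeta<\bar\theta(x)-1$. The second part then contradicts $x\in\mathcal D$.

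*Second case: the values are below one.* All functions in (5) are analytic near $[0,\infty)$, so (5) holds for every $s>0$. Since $P$ has at most $N$ terms, Rolle's theorem shows that it has at most $N-1$ real zeros. Choose $x$ in the run with $P(\bar\beta)\ne0$, where $\bar\beta:=1/(1-\bar\theta(x))$.

The function $\bar\Lambda:=\max(\Lambda,\tilde\Lambda)(\cdot;x)$ is regularly varying with index $\bar\beta>1$. By Lemma 1(i), the right side of (5) is $o(\bar\Lambda)$, and $R_x(s_l)/\bar\Lambda(s_l)\to\lambda\neq0$ along some sequence $s_l\to\infty$. Each of $\Lambda(\cdot;x)$ and $\tilde\Lambda(\cdot;x)$ either has index $\bar\beta$ or is $o(\bar\Lambda)$. Hence
$$R_x(e^as)=e^{a\bar\beta}R_x(s)+o(\bar\Lambda(s))$$
for every $a$. Dividing (5) at $s_l$ by $\bar\Lambda(s_l)$ yields $\lambda P(\bar\beta)=0$, a contradiction. □

### Proof of Lemma 2

By monotonicity we may take $s\ge1$. The maximum of $sy-H_0(y)$ equals $\gamma s^\beta$, and it is attained at a point where $H_0\le Cs^\beta$. Since $\Lambda(s)\ge sy-H(y)$ for every $y\geq 0$, the lower bound follows.

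For the upper bound, write $M(s)=1+\int_0^\infty se^{sy-H(y)}dy$, and split the integral at $y_1=C_1s^{\beta-1}$ with $C_1$ a large constant. For $y\ge y_1$ we have $H\ge H_0/2\ge2sy$, so this part is at most one. For $y\le y_1$ we have $H_0\le Cs^\beta$. Thus
$$M(s)\le2+C_1s^\beta\exp\big(\gamma s^\beta+Cs^{\beta(1-r)}\big),$$
and the claim follows because $r<1$. □

### Proof of Lemma 3

Write an element of $\mathcal P$ as $P=\sum_{l=1}^Nc_le^{a_lz}$ with distinct $a_l\in[-a_*,a_*]$, allowing zero coefficients. Newton's interpolation formula gives, in terms of divided differences,
$$\sum_lc_l\varphi(a_l)=\sum_{j=1}^Nd_j\,\varphi[a_1,\dots,a_j],\qquad d_j:=\sum_lc_l\prod_{i<j}(a_l-a_i).\tag{6}$$
Each $d_j$ is a combination of $P(0),\dots,P^{(j-1)}(0)$ with bounded coefficients, so $|d_j|\le C\|P\|$. Consequently, however close the $a_l$ are to each other,
$$\Big|\sum_lc_l\varphi(a_l)\Big|\le C\|P\|\max_{j<N}\sup_{|a|\le a_*}|\varphi^{(j)}(a)|.\tag{7}$$
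In each case below, we divide by $\|P\|$ at the end.

*Case (a).* The vector $V_x=(1,-1)$ is constant. Take $P=P_{x,x_0}=1$.

*Case (b).* Put $\tau_x:=\ln(\sigma(x)/\tilde\sigma(x))$. Then
$$\det(V_x,V_{x'})=(\tilde\sigma(x)\tilde\sigma(x'))^z\,(e^{\tau_{x'}z}-e^{\tau_xz}).$$
Both the norm of this polynomial and its modulus on $[1,B]$ lie between $c|\tau_x-\tau_{x'}|$ and $C|\tau_x-\tau_{x'}|$. Let $v\in\mathcal C$ maximize $|\tau_v-\tau_{x_0}|$. If the maximum is zero, then $V_x=(\sigma(x)/\sigma(x_0))^zV_{x_0}$ on $\mathcal C$, and we take $P=1$. Otherwise we take $\mathcal B=\{v\}$ and $P=\det(V_{x_0},V_v)$, and use
$$\det(V_{x_0},V_v)V_x=\det(V_x,V_v)V_{x_0}+\det(V_{x_0},V_x)V_v.$$
All claims follow from the choice of $v$.

*Case (c).* Let $J\le2k$ be the rank of $(V_x)_{x\in\mathcal C}$. If $J=0$, take $P=1$. Otherwise fix $J$ coordinates on which the rank is still $J$. Among the $J\times J$ minors on these coordinates, let $P$ have the largest norm, and let $\mathcal B$ index its vectors. Cramer's rule gives the required relation. Each $P_{x,v}$ is zero or, up to sign, another of these minors, so $\|P_{x,v}\|\le\|P\|$.

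It remains to bound $P$ from below. It solves the differential equation $\prod_l(\partial_z-a_l)P=0$, which has bounded coefficients. Hence $\|P\|\le C\max_{j<N}|P^{(j)}(z_1)|$, and the derivatives of $P$ up to order $N$ are at most $C\|P\|$ on $[1,B]$. The mean value theorem for $P[z_1,\dots,z_{j+1}]$ gives
$$|P^{(j)}(z_1)|\le Cd^{-j}\max_i|P(z_i)|+Cc_0\|P\|,\qquad j<N.$$
For small $c_0$ the last term can be absorbed. □

### Proof of Lemma 4

Fix a smooth even probability density $\chi$ supported in $[-1,1]$. Put
$$\varphi^\chi(s):=\int\chi(a)\varphi(e^as)\,da,\qquad\widehat\chi(z):=\int\chi(a)e^{az}da.$$
For real $z$ we have $\widehat\chi(z)\ge1$. For $P\in\mathcal P$,
$$(P\varphi)^\chi(s)=\int\pi_P(a)\varphi(e^as)\,da,\qquad\pi_P(a):=\sum_lc_l\chi(a-a_l).\tag{8}$$
The kernel $\pi_P$ vanishes for $|a|>a_*+1$, and (7) gives $|\pi_P|+|\pi_P'|\le C\|P\|$. Let $D:=\sum_iP_iR_{x_i}$.

*Step 1: $D$ is small near the origin.* By Lemma 2, the transforms $M$ and $\tilde M$ at the points $x_i$ are entire and bounded in modulus by $\exp(C(1+|s|^{\beta^*}))$. They are therefore within $1/2$ of one on a fixed disc around $0$, on which the $R_{x_i}$ are analytic and bounded. By (7) and Cauchy's inequalities, $D$ and $D^\chi$ are analytic and bounded by $C$ on a smaller fixed disc.

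By $(\mathcal W)$, the conditional means of $Y$ are bounded. Together with $(\mathcal S)$, this shows that $g$ and $\tilde g$ are within $3/5$ of one on a fixed interval $[0,\omega_1]$. On this interval (3) holds, and
$$\|\Delta_x\|_{L^2(0,\omega_1)}\le C\delta.\tag{9}$$
Since $\sum_iP_iV_{x_i}=0$, formulas (3) and (8) give, for small $\omega$,
$$D^\chi(\mathrm i\omega)=\sum_i\int\pi_{P_i}(a)\Delta_{x_i}(e^a\omega)\,da.\tag{10}$$
Thus $|D^\chi(\mathrm i\omega)|\le C\delta$ for $\omega\in[\omega_2/2,\omega_2]$, where $\omega_2$ is a small constant.

Apply the two-constants theorem (Ransford 1995) in the disc slit along this segment. The harmonic measure of the slit is bounded below on $|s|\le\omega_2/4$, so $|D^\chi|\le C\delta^c$ there. The $j$th Taylor coefficient of $D^\chi$ is that of $D$ multiplied by $\widehat\chi(j)\ge1$. Cauchy's inequalities now give $|D'|\le C\delta^c$ for $|s|\le s_0:=\omega_2/8$.

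*Step 2: removing the poles.* Let $a_{il}$ be the frequencies of $P_i$, and set
$$G(s):=D'(s)\prod_{i,l}M(e^{a_{il}}s;x_i)\tilde M(e^{a_{il}}s;x_i).$$
This function is entire, and $|G|\le C\delta^c$ for $|s|\le s_0$. We claim that
$$|G(s)|\le\exp(C(1+|s|^{\beta^*})),\qquad s\in\mathbb C.\tag{11}$$
By continuity, it suffices to consider $s$ at which the product does not vanish.

Up to a bounded constant, $D'(s)$ is a sum of expressions $\pm\sum_lc_l\varphi(a_l)$. Here $\varphi=\varphi_1/\varphi_2$, with $\varphi_1(a)=e^aM'(e^as)$ and $\varphi_2(a)=M(e^as)$, for one of the transforms involved. Leibniz's rule for divided differences reads
$$\varphi_1[a_1,\dots,a_j]=\sum_{l\le j}\varphi[a_1,\dots,a_l]\,\varphi_2[a_l,\dots,a_j].$$
By induction on $j$, the quantity $\varphi_2(a_1)\cdots\varphi_2(a_j)\,\varphi[a_1,\dots,a_j]$ is a fixed polynomial in divided differences of $\varphi_1$ and $\varphi_2$. These are bounded by derivatives in $a$, and hence by $\exp(C(1+|s|^{\beta^*}))$. Formula (6) now proves (11).

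*Step 3: continuation.* Apply Hadamard's three-circles theorem with radii $s_0<S<eS$. The weight of the inner circle is $1/\ln(eS/s_0)$, which is at least $1/(2\ln\ln(1/\delta))$ for small $\delta$. Therefore
$$\ln\max_{|s|\le S}|G(s)|\le-cT+C(1+c_1T).$$
This is at most $-cT/2$ when $c_1$ and $\delta$ are small. On the positive axis every transform in the product is at least one, so $|D'|\le|G|$ there. Since $D(0)=0$, we obtain $|D|\le Se^{-cT/2}\le1$ on $[0,S]$. □

### Proof of Lemma 5

Take $\mathcal B$ and $P$ from Lemma 3. Each of the at most $2K$ exponents on $\mathcal B$ is at distance less than $d$ from at most one value $b(x)$. So at least $\nu$ of these values are at distance at least $d$ from the exponents on $\mathcal B$, and at least $d_0$ from those at $x_0$. By Lemma 3, one of them, say $b=b(x)$, satisfies $|P(b)|\ge cd^{\nu-1}$.

By Lemma 4, the function $D:=PR_x-\sum_vP_{x,v}R_v$ is bounded by $C$ on $[0,S]$. Lemma 2 and (8) give, for $0\le s\le S/e$,
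$$D^\chi(s)=\pm\gamma_b\,\widehat\chi(b)P(b)s^b+\sum_{z\in\mathcal Z}C_zs^z+O(T^{1-r}).$$
Here $\gamma_b\ge c$ is $\gamma(x)$ or $\tilde\gamma(x)$, and the real numbers $C_z$ do not depend on $s$. The set $\mathcal Z$ consists of $1$, the other exponent at $x$, and the exponents on $\mathcal B\cup\{x_0\}$. It has at most $2K+4$ elements.

For each $z\in\mathcal Z$ in turn, apply the operator $\varphi(s)\mapsto\varphi(es)-e^z\varphi(s)$, and evaluate the result at $s=Se^{-2K-5}$. The sum over $\mathcal Z$ disappears. The first term is multiplied by $\prod_z(e^b-e^z)$, whose modulus is at least $c\,d^{2K+1}d_0^2$ because $b-1\ge1/B$. Hence
$$d^{\nu-1}d^{2K+1}d_0^2\,S^b\le CT^{1-r}.$$
Since $S^b\ge cT^{b_*/\beta^*}$, the lemma follows. □

### Proof of Theorem 2

There are $h_n^{-p}\le Cn^{1/4}$ cubes. By Chebyshev's inequality, all of them contain at least $nh_n^p/(2B)$ observations, except with probability $O(n^{-1/2})$. Given such covariates, the centered average in a cube has expected squared $L^2$ norm $O(n^{-3/4})$. Markov's inequality and a union bound show that all these norms are at most $n^{-1/8}$, except with probability $O(n^{-1/4})$. The bias is at most $Ch_n^{1/B}$. So the selected model satisfies, for large $n$ and uniformly over $\mathcal M$,
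$$\mathbb P(\|g_l-g\|_*>n^{-c})\le Cn^{-1/4}.\tag{12}$$
This bound does not use $(\mathcal V_1)$.

As the coefficients are bounded, it remains to show that $\|g-\tilde g\|_*\to0$ forces $\sup|\theta-\tilde\theta|\to0$ within $\mathcal M$. Suppose that this fails along a sequence of pairs of models. Exchanging the models if necessary, and using $(\mathcal V_1)$, we find a fixed $\varepsilon>0$ and balls of fixed radius on which $\theta\ge\tilde\theta+\varepsilon$. On each ball, $\theta$ fills an interval whose length is bounded below. Along a subsequence, all these intervals contain one nondegenerate compact interval $\mathcal J$ that excludes $1$.

*First case: $\mathcal J\subset(0,1)$.* Enlarging $B$ preserves $(\mathcal W)$ and $(\mathcal S)$, so we may assume $\max\mathcal J\le1-1/B$. Fix $\kappa+2$ distinct values in $\mathcal J$, so close together that their exponents have diameter at most $c_0$ and satisfy $1-b_*/\beta^*<r$. Apply Lemma 5 to points of the ball at which $\theta$ takes these values, with $x_0$ one of them and with $d_0=d$ fixed. The right side tends to zero, a contradiction.

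*Second case: $\mathcal J\subset(1,\infty)$.* Fix $t_0<\dots<t_{2k}$ in $\mathcal J$, and points $x_i$ of the ball with $\theta(x_i)=t_i$. Lemma 3(c) gives a relation $\sum_iP_iV_{x_i}=0$ with $P_i\in\mathcal P$ and $\max_i\|P_i\|=1$. Pass to a subsequence along which the following limits exist.

- The conditional laws of $Y$ at $x_i$ converge weakly in both models, and their parameters and the shifts $m(x_i),\tilde m(x_i)$ converge. The limit laws satisfy $(\mathcal W)$, with coefficients $t_i$ and at most $t_i-\varepsilon$. The functions $R_{x_i}(\mathrm i\omega)$ converge uniformly on $[0,\omega_1]$ to the corresponding functions $R_i(\mathrm i\omega)$.
- The frequencies and the first $N$ Taylor coefficients of $P_i$ converge. Then $P_i$ tends locally uniformly to a solution $P_i^\infty$ of a linear differential equation with constant coefficients and real characteristic roots. Not all $P_i^\infty$ vanish.
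- The kernels $\pi_{P_i}$ converge uniformly to kernels $\pi_i$, by the Arzelà–Ascoli theorem. They satisfy $\int\pi_i(a)e^{az}da=\widehat\chi(z)P_i^\infty(z)$.

Formulas (9) and (10) do not require $\bar\theta<1$. In the limit they give
$$\sum_i\int\pi_i(a)R_i(\mathrm ie^a\omega)\,da=0$$
for small $\omega>0$. The Taylor coefficients $\rho_{j,i}$ of the $R_i$ therefore satisfy $\sum_iP_i^\infty(j)\rho_{j,i}=0$ for all $j$.

Take the largest $i$ with $P_i^\infty\ne0$. Each $P_l^\infty$ is a sum of polynomials times real exponentials, so $|P_l^\infty(j)|\le C^j$ and $|P_i^\infty(j)|\ge C^{-j}$ for large $j$. By the first part of Lemma 1(ii), $R_i$ has some order smaller than $t_i-1$. By the second part, the two limit laws with index $i$ have equivalent quantile functions. This is impossible, since their coefficients differ. □

### Proof of Theorem 3

We have $|\theta-\tilde\theta|\le|\beta-\tilde\beta|$. In view of (12), it suffices to prove that $\|g-\tilde g\|_*\le\delta$ implies, for small $\delta$,
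$$\sup_I|\beta-\tilde\beta|\le C(T^{-r}\ln^2T)^{1/\kappa}.\tag{13}$$
Both $\beta$ and $\tilde\beta$ are continuous and have oscillation at least $1/B$.

Suppose that $\sup|\beta-\tilde\beta|\ge\varepsilon$, where $0<\varepsilon\le1/(10\ln T)$. We first find a segment starting at a point $x^*$, and a function $b\in\{\beta,\tilde\beta\}$, such that on this segment

- $b$ takes all values in an interval of length $\varepsilon/4$ with endpoint $b(x^*)$;
- $|\beta-\tilde\beta|\ge\varepsilon/2$;
- both exponents are at most $b(x^*)+5\varepsilon/4$.

If $|\beta-\tilde\beta|=\varepsilon$ at some point $x^*$, move from $x^*$ toward a point where $\beta$ differs from $\beta(x^*)$ by at least $1/(2B)$. Stop as soon as one of the two functions has changed by $\varepsilon/4$, and call that function $b$. If there is no such $x^*$, then by connectedness one function exceeds the other by more than $\varepsilon$ everywhere. Call the larger one $b$, start at any point, and move along a segment until $b$ has changed by $\varepsilon/4$.

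Choose $\kappa+2$ points of the segment at which $b$ takes equally spaced values spanning the interval. Lemma 5 applies with $x_0=x^*$ and $d_0=d=\varepsilon/(8(\kappa+1))$. Since $\beta^*-b_*\le3\varepsilon/2$, we have $T^{1-b_*/\beta^*}\le C$, and so $\varepsilon^{\kappa+2}\le CT^{-r}$. This is false for $\varepsilon=1/(10\ln T)$ and large $T$. Hence
$$\sup|\beta-\tilde\beta|<1/(10\ln T).$$

If this supremum is positive, repeat the construction with $\varepsilon$ equal to it. This time choose $x_0$ with $|\beta(x_0)-\beta(x^*)|=1/\ln T$. Both exponents at $x_0$ are at distance at least $d_0:=1/(2\ln T)$ from all the chosen values of $b$, and $\beta^*-b_*\le2/\ln T$. Lemma 5 gives $\varepsilon^\kappa\le CT^{-r}\ln^2T$, which is (13). □

### Proof of Corollary 1

Let $\|g-\tilde g\|_*\le\delta$, and let $\varepsilon$ be the right side of (13) with $\kappa=1$. Given $x$, choose $x_0$ with $|\beta(x_0)-\beta(x)|=1/\ln T$. Lemma 4 applies to $R_x-R_{x_0}$, with $\beta^*$ the largest exponent at these two points. For $1\le s\le S$, Lemma 2 and (13) give
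$$R_x(s)-R_{x_0}(s)=(\tilde\gamma(x)-\gamma(x))s^{\beta(x)}+C_1s^{\beta(x_0)}+C_2s+O(\varepsilon T\ln T),$$
where $C_1,C_2\in\mathbb R$ do not depend on $s$.

Remove the two middle terms as in the proof of Lemma 5. Since $S^{\beta(x)}\ge cT$, we get $|\tilde\gamma(x)-\gamma(x)|\le C\varepsilon\ln^2T$. The same bound holds for $|\tilde\xi(x)-\xi(x)|$, because $\xi$ is a Lipschitz function of $(\theta,\gamma)$ on the relevant range.

Put $t_n=\ln(1/\alpha_n)$. By (12) and $(\mathcal W)$, with probability tending to one, the logarithm of the ratio in the corollary is bounded in modulus by
$$C\{\varepsilon_n(\ln\ln n)^2+\varepsilon_n\ln t_n+t_n^{-r}\},$$
uniformly in $x$. This tends to zero. □

### Proof of Theorem 4

We construct two models whose observations have almost the same law. Constants in this proof depend only on $k$ and $r$, and $n$ is large. Define
$$S:=(12\ln n)^{1/2},\qquad\eta:=S^{-2r/(2k+1)}/\ln S,\qquad\beta^\pm:=2\pm\alpha\eta,$$
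where $\alpha\in[0,\alpha_0]$ and $\alpha_0\in(0,1]$ is a small constant.

*Step 1: scale factors.* Let $\ell_1,\dots,\ell_k$ be the odd polynomials of degree $2k-1$ with $\ell_j(i)=\mathbb 1_{\{i=j\}}$ for $i=1,\dots,k$. They reproduce all odd polynomials of degree at most $2k-1$. Therefore
$$\sinh(\alpha v)-\sum_{j=1}^k\ell_j(\alpha)\sinh(jv)=O(|v|^{2k+1}),\qquad|v|\le1.\tag{14}$$

There are functions $a_j^\pm(\alpha)\in[-1,1]$, vanishing at $\alpha=0$ and Lipschitz uniformly in $n$, such that
$$\int_{a_j^-}^{a_j^+}e^{2u}\sinh(j\eta u)\,du=0,\qquad\int_{a_j^-}^{a_j^+}e^{2u}\cosh(j\eta u)\,du=2\ell_j(\alpha).\tag{15}$$
To see this, write
$$\frac1{j\eta}\int_0^ae^{2u}\sinh(j\eta u)\,du=\frac{\phi(a)^2}2,$$
where $\phi(0)=0$, $\phi'(0)=1$, and $\phi$ is smooth near $0$ uniformly in $n$. The choice $a^\pm=\phi^{-1}(\pm\tau)$ solves the first equation. As a function of $\tau$, the second integral vanishes at $0$ and has derivative $2$ there. Since $\ell_j(0)=0$, the inverse function theorem solves the second equation when $\alpha_0$ is small.

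Put
$$U_j(s):=\int_1^{\max(s,1)}u\sinh(j\eta\ln u)\,du\quad(1\le j\le k),\qquad U_0(s):=s^{\beta^+}-\sum_{j=1}^kU_j(e^{a_j^+}s).$$
For $j\ge1$, the function $U_j$ is convex and continuously differentiable, vanishes on $[0,1]$, and has second derivative $O(\eta\ln S)=o(1)$ on $(1,eS]$. Hence $U_0$ is convex on $[0,S]$, with $U_0(0)=U_0'(0)=0$, and $U_0(s)\ge s^2/2$ on $[1,S]$.

Let $\lambda^\pm(s):=U_0(s)+\sum_{j\ge1}U_j(e^{a_j^\pm}s)$, so that $\lambda^+(s)=s^{\beta^+}$. For $s\ge e$, (15) gives
$$\lambda^+(s)-\lambda^-(s)=2s^2\sum_j\ell_j(\alpha)\sinh(j\eta\ln s).$$
Also $s^{\beta^+}-s^{\beta^-}=2s^2\sinh(\alpha\eta\ln s)$. By (14) and the choice of $\eta$,
$$|\lambda^\pm(s)-s^{\beta^\pm}|\le C(1+s^2)^{1-r},\qquad0\le s\le S.\tag{16}$$

*Step 2: two decompositions of one law.* Let $E_0,\dots,E_k$ be independent standard exponential variables, and put
$$A_0:=\inf_{0<s\le S}\frac{E_0+U_0(s)}s,\qquad A_j:=\inf_{s>0}\frac{E_j+U_j(s)}s\quad(j\ge1).$$
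Taking $s=1$ shows that $0\le A_j\le E_j+1$ for all $j$. Let $A_j'$ be independent copies of the $A_j$, and define
$$Y^\pm:=A_0+\sum_{j\ge1}e^{a_j^\pm}A_j,\qquad Z^\pm:=\sum_{j\ge1}e^{a_j^\mp}A_j'.$$
Then $Y^++Z^+$ and $Y^-+Z^-$ have exactly the same law.

*Step 3: the tails.* Fix a sign and omit it. For $0<y\le S$, let $\lambda^*(y):=\max_{0\le s\le S}(sy-\lambda(s))$. We have $\lambda'(0)=0$, and (16) gives $\lambda(S)\sim S^2$ and $\lambda(S/2)\sim S^2/4$. So the maximum is attained at an interior point $s_y$, where $\lambda'(s_y)=y$.

The definitions give $s_yY\le\sum_jE_j+\lambda(s_y)$, so $Y\ge y$ implies $\sum_jE_j\ge\lambda^*(y)$. Conversely, let $\lambda_j$ be the $j$th summand of $\lambda$. If $E_j\ge s_y\lambda_j'(s_y)-\lambda_j(s_y)$, convexity shows that the $j$th summand of $Y$ is at least $\lambda_j'(s_y)$. These thresholds are nonnegative and add up to $\lambda^*(y)$. Thus
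$$e^{-\lambda^*(y)}\le\mathbb P(Y\ge y)\le C(1+\lambda^*(y))^ke^{-\lambda^*(y)}.$$
By continuity of $\lambda^*$, the same bounds hold for $\mathbb P(Y>y)$ when $0\le y<S$.

Let $H_0(y):=\sup_{s>0}(sy-s^\beta)$. This has the form $(y/\xi)^{1/\theta}$, with $\theta=1-1/\beta$ and $\xi\to2$. For $y\le S$, the maximizers defining $\lambda^*$ and $H_0$ are both at most $\min(S,C(1+y))$, and $y^2\le C(1+H_0(y))$. By (16),
$$|\lambda^*(y)-H_0(y)|\le C(1+H_0(y))^{1-r}.$$
So $Y$ satisfies the inequality in $(\mathcal W)$ for $y<S$.

Replace the survival function of $Y$ by
$$\bar F_\alpha(y):=\max\big\{\mathbb P(Y>y)\mathbb 1_{\{y<S\}},\ e^{-H_0(\max(y,S))}\big\}.$$
This satisfies $(\mathcal W)$ for all $y$. The old and new survival functions agree wherever either exceeds $\max\{\mathbb P(Y\ge S),e^{-H_0(S)}\}$. Since $H_0(S)\sim3\ln n$, the two laws are within $n^{-2}$ in total variation.

The map $\alpha\mapsto\bar F_\alpha$ is Lipschitz in $L^1(0,\infty)$, uniformly in $n$. Indeed, $|\partial_\alpha U_0(s)|\le C(s+s^2)$ on $[0,S]$, and $s\le1+2U_0(s)/s$. Hence $A_0$ is Lipschitz in $\alpha$ with constant $C(1+E_0)$, and $Y^\pm$ and $Z^\pm$ are Lipschitz in mean. The second function in the maximum has an $\alpha$-derivative that is bounded in $L^1$, by direct differentiation.

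*Step 4: the two models.* Let $X$ be uniform on $I$, and let $x_1$ be the first coordinate of $x$. Put
$$\alpha(x):=\alpha_0\max(1-2x_1,0),\qquad \vartheta(x):=\min(1,3/2-x_1).$$
In model $\pm$, given $X=x$, the response is a variable with survival function $\bar F^\pm_{\alpha(x)}$, raised to the power $\vartheta(x)$. The error is $Z^\pm$ with $\alpha=\alpha(x)$.

Taking powers preserves $(\mathcal W)$, with coefficient
$$\theta^\pm(x)=\vartheta(x)\Big(1-\frac1{2\pm\alpha(x)\eta}\Big).$$
This function is continuous, is at most $2/3$, and has oscillation at least $1/4$. By Step 3 and the bounded moments of the responses, $g^\pm(\omega;x)$ is Lipschitz in $x$, uniformly in $n$ and $\omega\le1$. The errors have bounded means and scale factors in $[1/e,e]$. Both models therefore belong to $\mathcal M_k$ when $B$ is large enough.

For $x_1\ge1/2$ the models coincide. For $x_1<1/2$, Steps 2 and 3 show that their conditional laws of $W$ are within $2n^{-2}$ in total variation. The laws of the two samples are thus within $2/n$. Since $\theta^+(0)-\theta^-(0)\ge c\eta$, Le Cam's two-point inequality bounds the larger of the two risks below by $c\eta(1-2/n)/2$. This is the stated rate. □
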